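# A Convolution Proof of the Sharp Interface Limit for Phase Field Optimization in Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of a theorem of Garcke and Hecht: the porous medium–phase field functional for the total potential power of a Stokes flow Γ-converges to a perimeter penalized sharp interface functional. The setting is theirs, namely a bounded Lipschitz domain in two or three dimensions, the double obstacle potential, and a monotone inverse permeability subject to a growth condition. The main step is an elementary inequality. Convolution with one explicit kernel turns any bounded Caccioppoli set into a phase field whose energy is at most π/2 times the perimeter, for every interface thickness. This gives an explicit recovery sequence together with its convergence rate. The Modica–Mortola theorem is not assumed.

**Keywords** Shape and topology optimization · Phase field method · Stokes flow · Double obstacle potential · Γ-convergence · Convolution

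**AMS Subject Classification** 49J45 · 49Q10 · 49Q20 · 76D07

## 1 Introduction

To optimize the region occupied by a viscous fluid without fixing its topology, one may treat the solid as a porous medium, as in Borrvall and Petersson [3], and describe the design by a phase field, as Bourdin and Chambolle [4] do in elasticity. Garcke and Hecht [8] combine the two ideas. Their functional is

$$\int_\Omega \frac12\alpha_\epsilon(\varphi)|\boldsymbol u|^2+\frac\mu2|\nabla\boldsymbol u|^2-\boldsymbol f\cdot\boldsymbol u+\frac{\gamma\epsilon}{2}|\nabla\varphi|^2+\frac{\gamma}{2\epsilon}(1-\varphi^2)\,\mathrm dx,\qquad|\varphi|\le1 .$$

Their main theorem states that, under the assumptions recalled in Sect. 2, it Γ-converges as $\epsilon\searrow0$ to

$$\int_\Omega\frac\mu2|\nabla\boldsymbol u|^2-\boldsymbol f\cdot\boldsymbol u\,\mathrm dx+\frac{\gamma\pi}{2}P_\Omega(\{\varphi=1\}),\qquad|\varphi|=1,\quad\boldsymbol u=\boldsymbol 0\text{ on }\{\varphi=-1\}.$$

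The difficulty lies in the recovery sequence. Since $\alpha_\epsilon(-1)\to\infty$, it must have the optimal energy and also converge quickly. The proof in [8] takes the sequence from Modica [14], see also [2, 18], and refers to the thesis [11] for the rate $\|\varphi_\epsilon-\varphi\|_{L^1}=\mathcal O(\epsilon)$. That construction approximates the set by smooth sets, composes a one-dimensional profile with their signed distance functions, and passes to a diagonal sequence. The rate has to be carried through these steps. Later work on related spectral problems [9, 12] also proceeds through smooth sets.

We replace this construction by one convolution. For an explicit kernel $\rho$ and every bounded Caccioppoli set $F\subset\mathbb R^d$, $d\in\{2,3\}$, the function $v=\rho_\epsilon*(2\chi_F-1)$ satisfies

$$\int_{\mathbb R^d}\frac\epsilon2|\nabla v|^2+\frac1{2\epsilon}(1-v^2)\,\mathrm dx\le\frac\pi2P(F)\qquad\text{for all }\epsilon>0 .$$

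The inequality can be checked by a direct computation because both terms are quadratic. The rate $\mathcal O(\epsilon)$ is then the usual error of a mollification. We need no smooth approximation of sets, distance function, reduced boundary or diagonal argument. The method is specific to the double obstacle potential and to low dimensions, which is the setting of the theorem.

Several ingredients are known. Upper bounds by mollification are due to Conti and De Lellis [5] and Poliakovsky [16, 17]. They treat much harder energies by an asymptotic analysis along the jump set. Our estimate of the potential term is a version of the heat content bound of Ledoux [13], compare also [7]. The lower bound is the argument of Modica and Mortola [14, 15], and correcting a volume with a small ball is a standard device. The treatment of the porous medium term by Hölder's inequality and Fatou's lemma, and the passage to minimizers, follow [8]. To our knowledge, the displayed inequality and its use for this problem are new.

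## 2 Porous Medium–Phase Field Functional

We fix $\mu,\gamma>0$ and $\beta\in(-1,1)$, and work under the hypotheses of [8].

**(A1)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with outer normal $\boldsymbol n$, and $d\in\{2,3\}$.

**(A2)** $\boldsymbol f\in\boldsymbol L^2(\Omega)$, $\boldsymbol g\in\boldsymbol H^{1/2}(\partial\Omega)$ and $\int_{\partial\Omega}\boldsymbol g\cdot\boldsymbol n=0$.

**(A3)** Each $\alpha_\epsilon:[-1,1]\to[0,\overline\alpha_\epsilon]$ is continuous, nonincreasing and onto, and $\alpha_\epsilon\ge\alpha_\delta$ for $\epsilon\le\delta$. As $\epsilon\searrow0$,

$$\overline\alpha_\epsilon\to\infty,\qquad a:=\lim_{\epsilon\searrow0}\alpha_\epsilon(0)<\infty,\qquad\overline\alpha_\epsilon=o(\epsilon^{-\kappa}).$$

Here $\kappa=\frac23$ if $d=3$, and $\kappa$ is any fixed number in $(0,1)$ if $d=2$.

The choice of $\kappa$ includes the two-dimensional variant in [8, Remark 1]. Note that $\alpha_\epsilon(1)=0$ and $\alpha_\epsilon(-1)=\overline\alpha_\epsilon$. The admissible designs and velocities are

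$$\Phi_{ad}:=\Big\{\varphi\in H^1(\Omega)\ \Big|\ |\varphi|\le1,\ \int_\Omega\varphi\,\mathrm dx\le\beta|\Omega|\Big\},$$

$$\boldsymbol U:=\{\boldsymbol u\in\boldsymbol H^1(\Omega)\mid\operatorname{div}\boldsymbol u=0,\ \boldsymbol u|_{\partial\Omega}=\boldsymbol g\}.$$

For an open set $A$ and $|w|\le1$ we write

$$E_\epsilon(w,A):=\int_A\frac\epsilon2|\nabla w|^2+\frac1{2\epsilon}(1-w^2)\,\mathrm dx,\qquad S(\boldsymbol u):=\int_\Omega\frac\mu2|\nabla\boldsymbol u|^2-\boldsymbol f\cdot\boldsymbol u\,\mathrm dx .$$

The phase field functional is

$$J_\epsilon(\varphi,\boldsymbol u):=\frac12\int_\Omega\alpha_\epsilon(\varphi)|\boldsymbol u|^2\,\mathrm dx+S(\boldsymbol u)+\gamma E_\epsilon(\varphi,\Omega)$$

on $\Phi_{ad}\times\boldsymbol U$, and $+\infty$ elsewhere in $L^1(\Omega)\times\boldsymbol H^1(\Omega)$. By Poincaré's inequality, there are $c,C>0$ with

$$J_\epsilon(\varphi,\boldsymbol u)\ge S(\boldsymbol u)\ge c\|\boldsymbol u\|^2_{\boldsymbol H^1(\Omega)}-C\qquad\text{for }\boldsymbol u\in\boldsymbol U. \tag{1}$$

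## 3 Sharp Interface Functional

We write $P_A(F):=|\mathrm D\chi_F|(A)$, $P(F):=P_{\mathbb R^d}(F)$ and $\sigma_F:=2\chi_F-1$. Thus $|\mathrm D\sigma_F|(A)=2P_A(F)$. Let

$$\boldsymbol U^\varphi:=\{\boldsymbol u\in\boldsymbol U\mid\boldsymbol u=\boldsymbol 0\text{ a.e. in }\{\varphi=-1\}\},$$

$$\Phi^0_{ad}:=\Big\{\varphi\in BV(\Omega,\{\pm1\})\ \Big|\ \int_\Omega\varphi\,\mathrm dx\le\beta|\Omega|,\ \boldsymbol U^\varphi\ne\emptyset\Big\}.$$

With $c_0:=\pi/2$, the sharp interface functional is

$$J_0(\varphi,\boldsymbol u):=S(\boldsymbol u)+\gamma c_0P_\Omega(\{\varphi=1\})$$

if $\varphi\in\Phi^0_{ad}$ and $\boldsymbol u\in\boldsymbol U^\varphi$, and $+\infty$ otherwise.

We use the following textbook facts about functions of bounded variation [1, Chap. 3].

**(B1)** The total variation on an open set is lower semicontinuous under $L^1_{loc}$ convergence. Moreover, $P(F\setminus B)\le P(F)+P(B)$.

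**(B2)** If $w\in BV(\mathbb R^d)$ and $\mathrm Dw=\nu|\mathrm Dw|$ with $|\nu|=1$, then

$$\|w(\cdot+h)-w\|_{L^1}\le\int|h\cdot\nu|\,\mathrm d|\mathrm Dw|\qquad\text{for all }h\in\mathbb R^d.$$

This is the fundamental theorem of calculus for smooth $w$, and follows by mollification in general.

**(B3)** Each $\varphi\in BV(\Omega,\{\pm1\})$ equals $\sigma_F$ a.e. in $\Omega$ for some bounded set $F$ with $P(F)<\infty$ and $P_{\partial\Omega}(F)=0$.

Indeed, $\chi_{\{\varphi=1\}}$ has a compactly supported extension $w\in BV(\mathbb R^d)$ with $|\mathrm Dw|(\partial\Omega)=0$ [1, Definition 3.20 and Proposition 3.21]. By the coarea formula, $F=\{w>t\}$ has the required properties for almost every $t\in(0,1)$.

## 4 Sharp Interface Limit

Let $X=L^1(\Omega)\times\boldsymbol H^1(\Omega)$ carry the strong topology in the first factor and the weak topology in the second. The following statements are Theorem 2 and Corollary 1 of [8].

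**Theorem 1** *Under (A1)–(A3), the functionals $J_\epsilon$ Γ-converge to $J_0$ in $X$ as $\epsilon\searrow0$.*

**Corollary 1** *Assume (A1)–(A3), and let $(\varphi_\epsilon,\boldsymbol u_\epsilon)$ minimize $J_\epsilon$. Along a subsequence, these pairs converge strongly in $L^1(\Omega)\times\boldsymbol H^1(\Omega)$ to a minimizer of $J_0$, and $\min J_\epsilon\to\min J_0$.*

We prepare the proof with two lemmas. For $d=3$, define

$$\rho(x):=\frac{\sin|x|}{4\pi|x|}\quad\text{if }|x|<\frac\pi2,\qquad\rho(x):=0\quad\text{otherwise.}$$

For $d=2$, let $\rho$ be the integral of this function with respect to $x_3$. In both cases $\rho$ is bounded, nonnegative, radially nonincreasing and supported in $\{|x|\le\pi/2\}$. For any unit vector $e$ and $|t|\le\pi/2$, its integral over the hyperplane $\{x\cdot e=t\}$ is

$$m(t):=2\pi\int_{|t|}^{\pi/2}\frac{\sin r}{4\pi r}\,r\,\mathrm dr=\frac12\cos t ,$$

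and we put $m(t):=0$ for $|t|>\pi/2$. In particular, $\int\rho=1$. The kernel is chosen so that it turns a flat interface into the optimal profile $\sin t$. Set $\rho_\epsilon:=\epsilon^{-d}\rho(\cdot/\epsilon)$.

**Lemma 1** *Let $d\in\{2,3\}$, let $F\subset\mathbb R^d$ be bounded with $P(F)<\infty$, and let $\epsilon>0$. Then $v:=\rho_\epsilon*\sigma_F$ is Lipschitz, $|v|\le1$, and*

$$E_\epsilon(v,\mathbb R^d)\le c_0P(F),\qquad\|v-\sigma_F\|_{L^1(\mathbb R^d)}\le\pi\epsilon P(F).$$

*Proof* By scaling we may take $\epsilon=1$. Write $\sigma:=\sigma_F$ and $\mathrm D\sigma=\nu|\mathrm D\sigma|$. Clearly $|v|\le1$, and $\nabla v=\rho*\mathrm D\sigma\in L^1\cap L^\infty$. By (B2), applied to $\sigma+1$,

$$\|v-\sigma\|_{L^1}\le\int\rho(h)|h|\,\mathrm dh\;|\mathrm D\sigma|(\mathbb R^d)\le\pi P(F).$$

Let $K:=\rho*\rho$. This function is radially nonincreasing, because $\rho$ is a superposition of indicator functions of centered balls, and the overlap of two balls does not grow as their centers move apart. The hyperplane integrals of $K$ are given by $k:=m*m$, that is,

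$$k(t)=\tfrac18\big((\pi-|t|)\cos t+\sin|t|\big)\quad\text{for }|t|\le\pi,$$

and $k(t)=0$ otherwise. Hence

$$\max k=k(0)=\frac\pi8,\qquad\int|t|\,k(t)\,\mathrm dt=\frac\pi4. \tag{2}$$

We first estimate the potential term. Since $1-pq=|p-q|$ for $p,q\in\{\pm1\}$,

$$1-v(x)^2=\iint\rho(y)\rho(z)\,|\sigma(x-y)-\sigma(x-z)|\,\mathrm dy\,\mathrm dz .$$

Integrating in $x$ and using (B2) and (2), we get

$$\int(1-v^2)\,\mathrm dx\le\int\Big(\int K(h)|h\cdot\nu|\,\mathrm dh\Big)\,\mathrm d|\mathrm D\sigma|=\frac\pi4|\mathrm D\sigma|(\mathbb R^d). \tag{3}$$

For the gradient term, note that $\rho*\nabla v$ is continuous and is the gradient of $K*\sigma$. Let $|e|=1$ and $t>0$. The function $y\mapsto K(y-te)-K(y+te)$ is odd, and it is nonnegative where $y\cdot e>0$. As $|\sigma|=1$, it follows that

$$|K*\sigma(x+te)-K*\sigma(x-te)|\le\int|K(y-te)-K(y+te)|\,\mathrm dy=2\int_{-t}^tk\le\frac\pi4\cdot2t .$$

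Thus $|\rho*\nabla v|\le\pi/4$ everywhere. Since $\rho$ is even, Fubini's theorem gives

$$\int|\nabla v|^2\,\mathrm dx=\int\nabla v\cdot(\rho*\mathrm D\sigma)\,\mathrm dx=\int(\rho*\nabla v)\cdot\nu\,\mathrm d|\mathrm D\sigma|\le\frac\pi4|\mathrm D\sigma|(\mathbb R^d). \tag{4}$$

Averaging (3) and (4) yields $E_1(v,\mathbb R^d)\le\frac\pi4\cdot2P(F)=c_0P(F)$. □

The second lemma is the classical lower bound.

**Lemma 2** *Let $A\subset\mathbb R^d$ be open, and let $w_\epsilon\in H^1_{loc}(A)$ satisfy $|w_\epsilon|\le1$ and $w_\epsilon\to w$ in $L^1_{loc}(A)$. If $\ell:=\liminf_{\epsilon\searrow0}E_\epsilon(w_\epsilon,A)$ is finite, then $|w|=1$ a.e. and $c_0P_A(\{w=1\})\le\ell$.*

*Proof* Along a subsequence realizing $\ell$ we have $\int_A(1-w_\epsilon^2)\,\mathrm dx\to0$, so $|w|=1$ a.e. Put $G(t):=\int_0^t\sqrt{1-r^2}\,\mathrm dr$. By Young's inequality,

$$\int_A|\nabla G(w_\epsilon)|\,\mathrm dx=\int_A\sqrt{1-w_\epsilon^2}\,|\nabla w_\epsilon|\,\mathrm dx\le E_\epsilon(w_\epsilon,A). \tag{5}$$

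Since $G(w_\epsilon)\to G(w)=\frac\pi4w$ in $L^1_{loc}(A)$, (B1) gives $\frac\pi4|\mathrm Dw|(A)\le\ell$. □

*Proof of Theorem 1* By (1), the velocities in a sublevel set of $J_\epsilon$ lie in a ball of $\boldsymbol H^1(\Omega)$ that does not depend on $\epsilon$. The weak topology is metrizable on that ball, so the sequential and topological definitions of the Γ-limit agree, compare [6, Chap. 8]. It therefore suffices to construct recovery sequences and to prove the lower bound along sequences.

*The recovery sequence.* We may assume $J_0(\varphi,\boldsymbol u)<\infty$, and we keep $\boldsymbol u$ fixed. If $\varphi\equiv-1$, then $\boldsymbol u=\boldsymbol 0$ and $\varphi_\epsilon:=\varphi$ suffices. Otherwise, take $F$ from (B3) and set $L:=P(F)+1$.

Choose $x_0\in\Omega$ such that every ball centered at $x_0$ meets $F$ in positive measure. For small $\epsilon$, let $B_\epsilon$ be the smallest such ball with $|F\cap B_\epsilon|=\pi L\epsilon$. Its radius tends to zero, so we may assume $\epsilon\le1$, $B_\epsilon\subset\Omega$ and $P(B_\epsilon)\le1$. Define on $\mathbb R^d$

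$$\sigma_\epsilon:=\sigma_{F\setminus B_\epsilon},\qquad v_\epsilon:=\rho_\epsilon*\sigma_\epsilon,\qquad\varphi_\epsilon:=\max\big\{-1,\min\{1,(1+\sqrt\epsilon)\,v_\epsilon\}\big\}.$$

By (B1) and Lemma 1, $\|v_\epsilon-\sigma_\epsilon\|_{L^1}\le\pi L\epsilon$. The map taking $v_\epsilon$ to $\varphi_\epsilon$ is 2-Lipschitz and fixes $\pm1$, so $\|\varphi_\epsilon-\sigma_\epsilon\|_{L^1}\le2\pi L\epsilon$. Since $\sigma_\epsilon=\sigma_F-2\chi_{F\cap B_\epsilon}$, we obtain

$$\int_\Omega\varphi_\epsilon\,\mathrm dx\le\int_\Omega\varphi\,\mathrm dx,\qquad\|\varphi_\epsilon-\sigma_F\|_{L^1(\mathbb R^d)}\le4\pi L\epsilon. \tag{6}$$

In particular, $\varphi_\epsilon|_\Omega\in\Phi_{ad}$ and $\varphi_\epsilon\to\varphi$ in $L^1(\Omega)$.

Next we bound the energy. We have $|\varphi_\epsilon|\ge|v_\epsilon|$ and $|\nabla\varphi_\epsilon|\le(1+\sqrt\epsilon)|\nabla v_\epsilon|$, so Lemma 1 gives

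$$E_\epsilon(\varphi_\epsilon,\mathbb R^d)\le(1+\sqrt\epsilon)^2c_0\big(P(F)+P(B_\epsilon)\big)\longrightarrow c_0P(F).$$

We subtract the lower bound of Lemma 2 on $A=\mathbb R^d\setminus\overline\Omega$. As $P_{\partial\Omega}(F)=0$, this leaves

$$\limsup_{\epsilon\searrow0}E_\epsilon(\varphi_\epsilon,\Omega)\le c_0P(F)-c_0P_{\mathbb R^d\setminus\overline\Omega}(F)=c_0P_\Omega(\{\varphi=1\}). \tag{7}$$

For the porous medium term, consider the following subsets of $\Omega$:

$$N_\epsilon:=\{\varphi_\epsilon\ne\varphi\},\qquad Z_\epsilon:=\{|\varphi_\epsilon-\varphi|\ge1\}.$$

We have $\varphi_\epsilon=\sigma_\epsilon$ wherever $|v_\epsilon-\sigma_\epsilon|\le\sqrt\epsilon/2$. Chebyshev's inequality and (6) therefore give

$$|N_\epsilon|\le\pi L\epsilon+2\pi L\sqrt\epsilon,\qquad|Z_\epsilon|\le4\pi L\epsilon .$$

At almost every point where $\boldsymbol u\ne\boldsymbol 0$ we have $\varphi=1$. At such a point, $\alpha_\epsilon(\varphi_\epsilon)=0$ outside $N_\epsilon$, and $\alpha_\epsilon(\varphi_\epsilon)\le\alpha_\epsilon(0)\le a$ outside $Z_\epsilon$. With $q:=2/(1-\kappa)$, Hölder's inequality yields

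$$\int_\Omega\alpha_\epsilon(\varphi_\epsilon)|\boldsymbol u|^2\,\mathrm dx\le\big(a|N_\epsilon|^\kappa+\overline\alpha_\epsilon|Z_\epsilon|^\kappa\big)\|\boldsymbol u\|^2_{\boldsymbol L^q(\Omega)}\longrightarrow0,$$

by (A3) and the embedding $\boldsymbol H^1(\Omega)\subset\boldsymbol L^q(\Omega)$. Together with (7), this proves $\limsup_{\epsilon\searrow0}J_\epsilon(\varphi_\epsilon,\boldsymbol u)\le J_0(\varphi,\boldsymbol u)$.

*The lower bound.* Let $(\varphi_\epsilon,\boldsymbol u_\epsilon)\to(\varphi,\boldsymbol u)$ in $X$, with $\liminf J_\epsilon(\varphi_\epsilon,\boldsymbol u_\epsilon)<\infty$. Pass to a subsequence that realizes the lower limit and, by Rellich's theorem, converges a.e. By (1), both nonnegative terms of $J_\epsilon$ are bounded along it.

Lemma 2 shows that $\varphi\in BV(\Omega,\{\pm1\})$. The volume constraint passes to the limit, and $\boldsymbol u\in\boldsymbol U$ because $\boldsymbol U$ is weakly closed. For fixed $\delta>0$, the continuity of $\alpha_\delta$ and Fatou's lemma give

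$$\overline\alpha_\delta\int_{\{\varphi=-1\}}|\boldsymbol u|^2\,\mathrm dx\le\liminf_{\epsilon\searrow0}\int_\Omega\alpha_\delta(\varphi_\epsilon)|\boldsymbol u_\epsilon|^2\,\mathrm dx\le\liminf_{\epsilon\searrow0}\int_\Omega\alpha_\epsilon(\varphi_\epsilon)|\boldsymbol u_\epsilon|^2\,\mathrm dx<\infty .$$

Letting $\delta\searrow0$, we find $\boldsymbol u\in\boldsymbol U^\varphi$, and hence $\varphi\in\Phi^0_{ad}$. We now drop the porous medium term and use Lemma 2 and the weak lower semicontinuity of $S$. This gives $J_0(\varphi,\boldsymbol u)\le\liminf_{\epsilon\searrow0}J_\epsilon(\varphi_\epsilon,\boldsymbol u_\epsilon)$. □

*Remark 1* Assumption (A3) allows $\alpha_0:=\lim_{\epsilon\searrow0}\alpha_\epsilon$ to jump at $1$. An example is

$$\alpha_\epsilon(t)=\min\{1,(1-t)/\epsilon\}+\epsilon^{-1/2}\max\{0,-t\}.$$

The derivation of formula (14) in [8] uses continuity of $\alpha_0$, whereas the proof above does not. This is the purpose of the factor $1+\sqrt\epsilon$, which makes $\varphi_\epsilon$ equal to $\varphi$ outside a set of vanishing measure.

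*Proof of Corollary 1* We first check that $J_0\not\equiv+\infty$. Remove from $\Omega$ finitely many disjoint closed balls of total volume at least $\frac{1-\beta}2|\Omega|$. What remains is a bounded Lipschitz domain $\Omega'$. On such a domain, $\boldsymbol H^{1/2}$ boundary data with zero total flux have a divergence-free $\boldsymbol H^1$ extension [10, Chap. I, Lemma 2.2]. Apply this to the data $\boldsymbol g$ on $\partial\Omega$ and $\boldsymbol 0$ on the spheres, and extend by zero into the balls. With $\varphi=\sigma_{\Omega'}$, this gives a pair at which $J_0$ is finite.

By Theorem 1, $\limsup\min J_\epsilon\le\inf J_0<\infty$. Hence (1) and (5) bound $\boldsymbol u_\epsilon$ in $\boldsymbol H^1(\Omega)$ and $G(\varphi_\epsilon)$ in $W^{1,1}(\Omega)$. Since $G$ has a continuous inverse and $|\varphi_\epsilon|\le1$, Rellich's theorem gives a subsequence converging in $X$ to some $(\varphi_0,\boldsymbol u_0)$. The lower bound shows that this pair minimizes $J_0$ and that the minimal values converge.

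By Lemma 2, we then have $\limsup S(\boldsymbol u_\epsilon)\le S(\boldsymbol u_0)$. So $\|\nabla\boldsymbol u_\epsilon\|_{L^2}\to\|\nabla\boldsymbol u_0\|_{L^2}$, and the convergence of $\boldsymbol u_\epsilon$ is strong. □

## References

1. L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Clarendon Press, Oxford, 2000)
2. J.F. Blowey, C.M. Elliott, The Cahn-Hilliard gradient theory for phase separation with non-smooth free energy. Part I: Mathematical analysis. Eur. J. Appl. Math. **2**, 233–280 (1991)
3. T. Borrvall, J. Petersson, Topology optimization of fluids in Stokes flow. Int. J. Numer. Methods Fluids **41**, 77–107 (2003)
4. B. Bourdin, A. Chambolle, Design-dependent loads in topology optimization. ESAIM Control Optim. Calc. Var. **9**, 19–48 (2003)
5. S. Conti, C. De Lellis, Sharp upper bounds for a variational problem with singular perturbation. Math. Ann. **338**, 119–146 (2007)
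6. G. Dal Maso, *An Introduction to Γ-Convergence* (Birkhäuser, Boston, 1993)
7. S. Esedoğlu, F. Otto, Threshold dynamics for networks with arbitrary surface tensions. Commun. Pure Appl. Math. **68**, 808–864 (2015)
8. H. Garcke, C. Hecht, A phase field approach for shape and topology optimization in Stokes flow, in *New Trends in Shape Optimization*, ed. by A. Pratelli, G. Leugering. International Series of Numerical Mathematics, vol. 166 (Springer, 2015)
9. H. Garcke, P. Hüttl, C. Kahle, P. Knopf, T. Laux, Phase-field methods for spectral shape and topology optimization. ESAIM Control Optim. Calc. Var. **29**, Paper No. 10 (2023)
10. V. Girault, P.-A. Raviart, *Finite Element Methods for Navier-Stokes Equations* (Springer, Berlin, 1986)
11. C. Hecht, Shape and topology optimization in fluids using a phase field approach and an application in structural optimization. Dissertation, University of Regensburg (2014)
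12. P. Hüttl, P. Knopf, T. Laux, A phase-field version of the Faber–Krahn theorem. arXiv:2207.10946
13. M. Ledoux, Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bull. Sci. Math. **118**, 485–510 (1994)
14. L. Modica, The gradient theory of phase transitions and the minimal interface criterion. Arch. Ration. Mech. Anal. **98**, 123–142 (1987)
15. L. Modica, S. Mortola, Un esempio di Γ⁻-convergenza. Boll. Un. Mat. Ital. B (5) **14**, 285–299 (1977)
16. A. Poliakovsky, Upper bounds for singular perturbation problems involving gradient fields. J. Eur. Math. Soc. **9**, 1–43 (2007)
17. A. Poliakovsky, On the Γ-limit of singular perturbation problems with optimal profiles which are not one-dimensional. Part I: The upper bound. arXiv:1112.2305
18. P. Sternberg, The effect of a singular perturbation on nonconvex variational problems. Arch. Ration. Mech. Anal. **101**, 209–260 (1988)
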